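# THE LIMITS OF A MODIFIED INPUT CONSTRAINT QUALIFICATION

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider continuously differentiable convex models, with a realistic objective, that are stable and satisfy the modified input constraint qualification MICQ2 on a full neighbourhood of an input. Suppose that exactly one constraint is active on the whole feasible set, and that it is a polynomial of degree at most $d$ in the decision variable, where $d\ge4$ is even. Then the optimal value is Hölder continuous with exponent $2/(d-2)$. If the zero set of this constraint is a hyperplane, the exponent is $1/\max\{1,\lfloor (d-2)/4\rfloor\}$. Examples with two inputs show that neither exponent can be improved. For these models, the known gradient condition for an optimal input extends to arbitrary regions of stability, with a correction depending on the direction but not on the region, exactly when $d\le4$ ($d\le8$ in the hyperplane case).

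## 1. Introduction

A constraint qualification in parametric programming usually does two things. It simplifies the optimality conditions, and it limits the speed at which the feasible set can move. Slater's condition, for instance, makes the optimal value of a smooth convex program with a nonempty bounded solution set locally Lipschitz (see [2]). For models that may violate Slater's condition, van Rooyen, Sears and Zlobec [11] introduced "modified input constraint qualifications" (MICQ) and showed that they serve the first purpose. We ask how well they serve the second.

The models have the form

$$\operatorname{Min}_{(x)} f^0(x,\theta)\quad\text{s.t.}\quad f^i(x,\theta)\le0,\quad i\in\mathscr P=\{1,\dots,m\},\quad \theta\in I,\tag{$P,\theta$}$$

where $I\subset R^p$ is convex and the functions are continuous, and convex in $x\in R^n$. Write $F(\theta)$ for the feasible set and $\tilde f(\theta)$ for the optimal value. Let $\mathscr P^=(\theta)$ index the constraints that vanish on all of $F(\theta)$, and let $F^=(\theta)$ be their common zero set. The condition MICQ2 of [11] asks that $\mathscr P^=(\theta)=\mathscr P^=(\theta^*)$ near the given input $\theta^*$.

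Under an MICQ, a saddle-point condition holds on any path-connected region of stability [11, Theorem 3.3]. The gradient condition [11, Theorem 5.2], however, is obtained only on the part $S_2(\theta^*)$ of the region where $F(\theta^*)\subset F^=(\theta)$. Restrictions to special regions also occur in the results on multipliers and marginal values in [7], [12] and [15]. To go outside $S_2(\theta^*)$ one must know how fast $F^=(\theta)$ moves.

We answer this question in the first case beyond Slater's condition. Here $\mathscr P^=(\theta)$ consists of one polynomial constraint, of degree at most $d$ in $x$, throughout a stable neighbourhood of $\theta^*$ (the full assumptions are in Section 2). If $F^=(\theta^*)$ has codimension $\nu$, then $F^=$ and $\tilde f$ are Hölder continuous near $\theta^*$ with exponent

$$\alpha(\nu,d)=\begin{cases}1/\max\{1,\lfloor (d-2)/4\rfloor\},&\nu=1,\\ 2/(d-2),&\nu\ge2\end{cases}\tag{1.1}$$

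(in Sections 3 and 4). The first values are as follows.

| $d$ | 4 | 6 | 8 | 10 | 12 | 14 |
|---|---|---|---|---|---|---|
| $\nu=1$ | 1 | 1 | 1 | 1/2 | 1/2 | 1/3 |
| $\nu\ge2$ | 1 | 1/2 | 1/3 | 1/4 | 1/5 | 1/6 |

When the exponent is one, we remove the restriction to $S_2(\theta^*)$ by adding a velocity term to the gradient condition (in Section 5). We then construct models that attain every exponent in (1.1). They also show that no such velocity term exists when the exponent is less than one (in Section 6).

The available general estimates give less. An error bound of order $d$ gives the exponent $1/d$; for error bounds for convex polynomials see [10] and [14]. The usual perturbation argument for minimisers, as in [2], gives $1/(d-1)$. Glaeser's inequality [6] for non-negative functions gives $2/d$. We know of no earlier estimate beyond $2/d$ in this setting. The closest Lipschitz theorems known to us concern roots of hyperbolic polynomials (Bronshtein [3]) and arc-analytic radicals (Kurdyka and Paunescu [9]). The latter paper also exhibits a non-Lipschitz arc-analytic root of a monic polynomial. Our examples must in addition be convex, and extremal for their degree.

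The estimates fail for two degenerate constraints, for quasiconvex constraints, and without MICQ2; examples are given at the end. We do not treat boundary points of $I$, and we do not know whether the exponent for $\nu=1$ persists for general smooth data.

## 2. Preliminaries

We use the terminology of [11]. A set $S\ni\theta^*$ is a *region of stability* at $\theta^*$ if the restriction of $F$ to $S$ is lower semicontinuous at $\theta^*$. The objective is *realistic* if the set of optimal solutions at $\theta^*$ is nonempty and bounded. The input $\theta^*$ is *locally optimal* with respect to $S$ if it is a local minimiser of $\tilde f$ on $S$.

Throughout, $d\ge4$ is even and $\kappa=(d-2)/2$. A function $g$ is *Hölder near $\theta^*$ with exponent $\alpha$* if $|g(\theta)-g(\theta')|\le C|\theta-\theta'|^\alpha$ for all pairs in some neighbourhood of $\theta^*$. The zero set of a non-negative convex polynomial is convex and contains the line through any two of its points. It is therefore an affine set.

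2.1 DEFINITION. The convex model $(P,\theta)$ is *of type $(\nu,d)$* at $\theta^*$ if

(i) $\theta^*$ is interior to $I$, the objective is realistic, and some neighbourhood of $\theta^*$ is a region of stability at $\theta^*$;

(ii) $\mathscr P^=(\theta)=\{1\}$ for all $\theta$ near $\theta^*$;

(iii) all the $f^i$ are continuously differentiable, $f^1$ is a polynomial in $(x,\theta)$ of degree at most $d$ in $x$, and $F^=(\theta^*)$ has codimension $\nu\ge1$.

No bound is placed on $p$, on $m$, or on the degree in $\theta$.

For $\theta$ near $\theta^*$, averaging feasible points gives a point $\hat x\in F(\theta)$ at which $f^2,\dots,f^m$ are negative. If $f^1(\cdot,\theta)$ were negative anywhere, a short step from $\hat x$ would contradict (ii). Hence

$$\min_x f^1(x,\theta)=0,\tag{2.1}$$

and $F^=(\theta)$ is affine.

Three standard facts will be used.

(A) On a fixed convex body, the derivatives of order at most $d$ of a $C^d$ function $g$ are bounded by $C(\max|g|+\max|D^dg|)$. This follows from Taylor's formula and the equivalence of norms on polynomials.

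(B) If $K=-K$ is a convex body in $R^n$ and $\mathbb B$ is the closed unit ball, then $J\mathbb B\subset K\subset\sqrt n\,J\mathbb B$ for some invertible linear map $J$ (John [8]).

(C) Functions defined from polynomials by inequalities and quantifiers are semialgebraic. As $s\downarrow0$, or as $s\to+\infty$, a semialgebraic function of $s$ is eventually zero or is asymptotic to $cs^\gamma$, with $c\ne0$ and $\gamma$ rational (see [1]).

We also need two elementary lemmas. The first is a form of the doubling property of convex functions of finite type (compare [4]). The second is of Glaeser's type.

2.2 LEMMA. *Let $\phi$ be non-negative and non-decreasing on $[0,\rho]$. Suppose that $|\phi(s)-\Pi(s)|\le\eta|s|^d$ on $[-\rho,\rho]$, where $\Pi$ is a polynomial of degree at most $d$. Then*

$$\rho^{-d}\phi(\pm\rho)\le C_d\,(s^{-d}\phi(s)+\eta),\qquad 0<s\le\rho.$$

PROOF. On $[0,s]$ we have $|\Pi|\le\phi(s)+\eta s^d$. The coefficient of degree $i$ in $\Pi$ is therefore at most $Cs^{-i}(\phi(s)+\eta s^d)$ in modulus. Evaluate at $\pm\rho$. ∎

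2.3 LEMMA. *Let $\phi\ge0$ be $C^4$ on $[-\frac12,\frac12]$, with $\phi(0)=0$ and derivatives up to order four bounded by $M$. Then $|\phi'''(0)|\le C_M\,\phi''(0)^{1/2}$.*

PROOF. From $\phi(\pm s)\ge0$ we obtain $|\phi'''(0)|\le3\phi''(0)/s+Ms/4$. Take $s=\frac12(\phi''(0)/M)^{1/2}$, or let $s\downarrow0$ if $\phi''(0)=0$. ∎

## 3. Constraints with minimum zero

We first study a single function with property (2.1), along a line of inputs. Put $Q=\mathbb B\times[-1,1]$.

3.1 DEFINITION. For $M\ge1$ and $0\le j\le n$, the class $\mathscr F(M,j)$ consists of the non-negative $C^d$ functions $f(x,t)$ on $Q$, convex in $x$, such that

(a) all derivatives of orders $0,\dots,d$ are bounded by $M$;

(b) $f(0,0)=0$ and $f(x,0)\ge|x|^d/M$;

(c) $f(\cdot,t)$ has a zero in $\mathbb B$ whenever $|t|\le1/M$;

(d) the matrix $H=\nabla^2_{xx}f(0,0)$ has at least $j$ eigenvalues not less than $1/M$.

The idea of the next proof is that fast motion of the zero reveals one more non-degenerate direction, which becomes visible after rescaling. This can happen at most $n$ times. Rescaling until a second derivative is non-degenerate, followed by induction, is a device of Fefferman and Phong [5].

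3.2 LEMMA. *There is a constant $C=C(n,d,M)$ such that $|x|^\kappa\le C|t|$ for every zero $(x,t)$ of every $f\in\mathscr F(M,j)$.*

PROOF. We use downward induction on $j$, for all $M$ at once. The constants implied by $\lesssim$ and $O$ depend only on $n$, $d$ and $M$. The gradient of $f$ vanishes at the origin. Write

$$f_0=f(\cdot,0),\qquad H[x]=x^THx,\qquad a=f_{tt}(0,0)^{1/2},\qquad b=\nabla_xf_t(0,0).$$

The proof has four parts.

*First, we normalise.* Let $Y$ be spanned by $j$ orthonormal eigenvectors of $H$ with eigenvalues at least $1/M$. There is an $e\in Y$ with $|e|\lesssim1$ and $b+He\perp Y$. Consider

$$f(x/2+cte,\;ct),\qquad c=1/(2+2|e|).$$

The zeros of $f$ satisfy $|x|^d\le M^2|t|$, so those with small $|t|$ correspond to zeros of the new function in $Q$. Thus the new function belongs to $\mathscr F(M',j)$ with $M'\lesssim1$. Since $\kappa\ge1$, the assertion for it implies the assertion for $f$. We may therefore assume that $b\perp Y$.

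*Second, we estimate $f$ and its zeros.* Apply (A) and Lemma 2.2 to $s\mapsto f_0(sx)$, whose $d$th derivative is $O(|x|^d)$. In view of (b), this gives

$$H[x]\lesssim f_0(x),\qquad f_0(\pm x)\lesssim\lambda^{-d}f_0(\lambda x)\qquad(x\in\mathbb B,\ 0<\lambda\le1).\tag{3.1}$$

Let $\mathscr H$ and $\mathscr T$ be the second and third differentials of $f$ in $(x,t)$ at the origin. Square brackets will denote their values on the diagonal. The form $\mathscr H$ is positive semidefinite, and Lemma 2.3 gives $|\mathscr T[w]|\lesssim\mathscr H[w]^{1/2}|w|^2$. If $e_0$ is the unit vector of the $t$-axis, then

$$6\,\mathscr T(x,e_0,e_0)=\mathscr T[x+e_0]+\mathscr T[x-e_0]-2\,\mathscr T[x].$$

Using this for $|x|=1$, and then homogeneity, we find

$$|\mathscr T[e_0]|\lesssim a,\qquad|\mathscr T(x,e_0,e_0)|\lesssim H[x]^{1/2}+a|x|.\tag{3.2}$$

By Taylor's formula and (3.1),

$$|f_{tt}(x,0)|\lesssim(a+|x|)^2+f_0(x)^{1/2}.\tag{3.3}$$

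Since $f(x,t)\le f(x,t)+f(x,-t)=2f_0(x)+t^2f_{tt}(x,0)+O(t^4)$, it follows that

$$f(x,t)\lesssim f_0(x)+t^2(a+|x|+|t|)^2\quad\text{on }Q.\tag{3.4}$$

Now let $(x,t)$ be a zero with $|t|\le\frac12$, and put $\beta=f_{tt}(x,t)$. Lemma 2.3, applied to $s\mapsto f(x,t+s)$, gives

$$f_0(x)\lesssim t^2(\beta+t^2),\qquad f_{tt}(x,0)=\beta+O(\beta^{1/2}|t|+t^2).$$

Hence $f_0(x)\lesssim t^2|f_{tt}(x,0)|+t^4$. Insert (3.3) and absorb the term $t^2f_0(x)^{1/2}$ to obtain

$$f_0(x)\lesssim t^2(a+|x|+|t|)^2.\tag{3.5}$$

For zeros with $|t|>\frac12$ this is trivial. By (b), $|x|^{\kappa+1}\lesssim|t|(a+|x|+|t|)$. Considering which of the three summands is largest, we conclude that every zero satisfies

$$|x|\lesssim|t|^{1/\kappa}+(a|t|)^{1/(\kappa+1)}.\tag{3.6}$$

This proves the lemma if $a=0$. From now on, let $a>0$.

*Third, we find a new direction.* Put

$$\tau=\delta a^\kappa,\qquad A=a^2\tau^2=\delta^2a^d,\qquad\varepsilon=\delta^{1/(\kappa+1)}.$$

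Here $\delta\in(0,1)$ will depend only on $n$, $d$ and $M$. Since $a^2\le M$, we can require $\tau\le1/M$ and $MA<1$. We have $\tau\lesssim\delta a$, and (3.5) and (3.6) show that

$$|x|\lesssim\varepsilon a,\qquad f_0(x)\lesssim a^2t^2\qquad\text{at every zero with }|t|\le\tau.\tag{3.7}$$

The constants here do not depend on $\delta$. By (c), $f(\cdot,\tau)$ has a zero $h$. Convexity, Taylor's formula, (3.1), (3.2) and (3.7) give

$$\begin{aligned}0&\ge f(0,\tau)+\nabla_xf(0,\tau)\cdot h\\&=\tfrac12A+\tau\,b\cdot h+O\big(a\tau^3+\tau^4+\tau^2(a\tau+a|h|)+\tau^3|h|\big)\\&=\tfrac12A+\tau\,b\cdot h+O(\varepsilon A).\end{aligned}$$

Fix $\delta$ so small that $\tau|b\cdot h|\ge A/4$. Write $h=y+z$, with $y\in Y$ and $z\perp Y$. The Cauchy–Schwarz inequality for $\mathscr H$ gives $|b\cdot h|=|b\cdot z|\le aH[z]^{1/2}$. Therefore

$$H[z]\ge A/16.\tag{3.8}$$

In particular $z\ne0$. So $a>0$ is impossible when $j=n$, and this starts the induction.

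*Fourth, we rescale.* The symmetric convex body

$$K=\{x\in\mathbb B: f_0(x)\le A,\ f_0(-x)\le A\}$$

lies in the ball of radius $(MA)^{1/d}<1$. Since $f_0(x)\lesssim|x|^2$, it contains a centred ball of radius comparable to $A^{1/2}$. Choose $J$ by (B) and put $\|x\|=|J^{-1}x|$. The operator norm of $J$ is $O(a)$, and $\|x\|\lesssim A^{-1/2}|x|$.

At a boundary point $x'$ of $K$ we have $\max f_0(\pm x')=A$ and $1\le\|x'\|\le\sqrt n$. So (3.1), followed by convexity, gives, for $x\in\mathbb B$,

$$f_0(x)\gtrsim A\|x\|^d\ \text{ if }\|x\|\le1,\qquad f_0(x)\gtrsim A\|x\|\ \text{ if }\|x\|\ge1.\tag{3.9}$$

We claim that $g(u,s)=A^{-1}f(Ju,\tau s)$ belongs to $\mathscr F(M'',j+1)$, with $M''\lesssim1$.

By (3.4), $g\lesssim1$ on $Q$. Its derivatives of order $d$ are $O(a^d/A)=O(1)$. Thus (a) follows from (A), while (b) follows from (3.9). By (3.7) and (3.9), there is a constant $c_0=c_0(n,d,M)\in(0,1)$ such that every zero of $f$ with $|t|\le c_0\tau$ has $\|x\|\le1$. This gives (c).

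For (d) it suffices to show that

$$A\|w\|^2\lesssim H[w]\tag{3.10}$$

on the $(j+1)$-dimensional space spanned by $Y$ and $z$. On $Y$ this is clear, because $A\|w\|^2\lesssim|w|^2$. In particular $\|y\|\lesssim1$, since $H[y]\le H[h]\lesssim A$. Also $\|h\|\lesssim1$, by (3.7) and (3.9). Hence $\|z\|\lesssim1$, and (3.8) gives (3.10) for $w=z$. As $z$ is $H$-orthogonal to $Y$, (3.10) holds on the whole span. The claim follows.

The induction hypothesis, applied to $g$, shows that the zeros of $f$ with $|t|\le c_0\tau$ satisfy

$$|x|^\kappa\lesssim a^\kappa\|x\|^\kappa\lesssim a^\kappa|t|/\tau\lesssim|t|.$$

For $|t|>c_0\tau$ we have $a\lesssim|t|^{1/\kappa}$, and (3.6) gives the same bound. ∎

The resulting theorem does not require a polynomial.

3.3 THEOREM. *Let $f$ be a $C^d$ function on $R^n\times R^p$. Suppose that, for all $\theta$ near $\theta^*$, the function $f(\cdot,\theta)$ is convex and attains the minimum value zero. Suppose also that $f(x^*,\theta^*)=0$ and that, for some $c>0$,*

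$$f(x,\theta^*)\ge c|x-x^*|^d\quad\text{for }x\text{ near }x^*.\tag{3.11}$$

*Then $f(\cdot,\theta)$ has a unique zero $x(\theta)$ for $\theta$ near $\theta^*$, and $x(\theta)$ is Hölder near $\theta^*$ with exponent $2/(d-2)$.*

PROOF. On any fixed small sphere about $x^*$ we have $f(\cdot,\theta)>f(x^*,\theta)$ for $\theta$ near $\theta^*$. By convexity, all zeros of $f(\cdot,\theta)$ therefore tend to $x^*$ as $\theta\to\theta^*$.

Let $x(\theta)$ be a zero, let $|e|=1$, and put $\phi(s)=f(x(\theta)+se,\theta)$. Choose $\eta>0$ with $C_d\eta\le c/4$. Since $D^df$ is continuous, there is a small $\rho>0$ such that $\phi$ differs from its Taylor polynomial of degree $d$ by at most $\eta|s|^d$ on $[-\rho,\rho]$, uniformly in $e$ and in $\theta$ near $\theta^*$. For $\theta$ still closer to $\theta^*$ we have $\phi(\rho)\ge c\rho^d/2$. Lemma 2.2 then gives $\phi(s)\ge cs^d/(4C_d)$ on $[0,\rho]$.

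Thus the zero is unique. After decreasing $\rho$ if necessary, the functions

$$(x,t)\mapsto f(x(\theta)+\rho x,\ \theta+\rho tl),\qquad|l|=1,$$

with $\theta$ near $\theta^*$, all belong to one class $\mathscr F(M,0)$. Apply Lemma 3.2. ∎

REMARK. Condition (3.11) is automatic if $f(\cdot,\theta^*)$ is a polynomial of degree at most $d$ whose only zero is $x^*$. This is Lemma 2.2 with $\eta=0$.

In one variable, factorisation gives more. The proof uses a blow-up argument in the manner of Simon [13].

3.4 THEOREM. *Let $f$ be a polynomial on $R\times R^p$, of degree at most $d$ in $x$, with $f(\cdot,\theta^*)\not\equiv0$. Suppose that $f(\cdot,\theta)$ is convex with minimum zero for all $\theta$ near $\theta^*$. Then its zero $x(\theta)$ is Hölder near $\theta^*$ with exponent $1/k$, where $k=\max\{1,\lfloor(d-2)/4\rfloor\}$.*

PROOF. By Theorem 3.3, the zero is unique and continuous on a closed ball $N$ about $\theta^*$, of radius $3\rho$ say, on which the hypotheses hold. Let $N'$ be the concentric closed ball of radius $\rho$.

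Consider the distinct irreducible real factors of $f$ that involve $x$. For $\theta$ outside a nowhere dense algebraic set, they keep their degrees in $x$ and their product has simple roots. For such $\theta\in N$, exactly one of these roots is real. Hence exactly one factor, say $G$, has odd degree in $x$, and it vanishes at $x(\theta)$. Since $f\ge0$, the square $G^2$ divides $f$. Therefore

$$\deg_xG\le2k+1.$$

By continuity, $x(\theta)$ is a root of $G(\cdot,\theta)$ for every $\theta\in N$, and there is no other real root. The numbers $G(x(\theta)\pm1,\theta)$ have constant and opposite signs on $N$. So we may assume that $G(x,\theta)$ has the sign of $x-x(\theta)$.

The modulus of continuity of $x(\theta)$ on $N'$ is semialgebraic. By (C), it is enough to prove Hölder continuity on $N'$ for each exponent $\alpha\in(0,1/k)$. Suppose that this fails for some $\alpha$. Then there are $\theta_j\in N'$, unit vectors $l_j$ and numbers $\tau_j'\in(0,2\rho]$ such that

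$$\omega_j(\tau)=\max_{|t|\le\tau}|x(\theta_j+tl_j)-x(\theta_j)|$$

satisfies $\omega_j(\tau_j')\ge j(\tau_j')^\alpha$. Let $\tau_j$ maximise $\omega_j(\tau)/\tau^\alpha$ on $[\tau_j',2\rho]$, and put $\xi_j=\omega_j(\tau_j)$. Then $\xi_j\ge j\tau_j^\alpha$. Consequently $\tau_j\to0$, $\xi_j\to0$ and $\tau_j=o(\xi_j^k)$. The continuous functions

$$y_j(s)=[x(\theta_j+\tau_jsl_j)-x(\theta_j)]/\xi_j,\qquad|s|\le2\rho/\tau_j,$$

satisfy

$$y_j(0)=0,\qquad\max_{|s|\le1}|y_j(s)|=1,\qquad|y_j(s)|\le\max\{1,|s|^\alpha\}.\tag{3.12}$$

Substitute $x=x(\theta_j)+\xi_jy$ and $\theta=\theta_j+\tau_jsl_j$ in $f$ and in $G$. Divide each polynomial by the largest modulus of its coefficients. Along a subsequence they converge to nonzero polynomials $\bar f(y,s)$ and $\bar G(y,s)$.

Since $G(\cdot,\theta)\not\equiv0$ on $N$, the divisor used for $G$ is at least a positive constant times $\xi_j^{2k+1}$. Before division, the coefficient of $y^is^r$, with $r\ge1$, is $O(\xi_j^i\tau_j^r)=o(\xi_j^{i+kr})$. It disappears in the limit if $r\ge3$, or if $r=2$ and $i\ge1$. Thus

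$$\bar G(y,s)=G_0(y)+sG_1(y)+c_2s^2.\tag{3.13}$$

Discard the finitely many $s$ for which $\bar f(\cdot,s)\equiv0$. For the others, $\bar f(\cdot,s)$ is a nonzero, non-negative convex polynomial, so it has at most one zero. By (3.12), $y_j(s)$ converges to such a zero $y(s)$. The function $y(s)$ is semialgebraic and $|y(s)|\le\max\{1,|s|^\alpha\}$.

We claim that $y(s)$ is bounded. Otherwise, after reversing $s$ if necessary, (C) gives $y(s)\sim cs^\gamma$ as $s\to+\infty$, with $c\ne0$ and $0<\gamma<1$. Write $\bar f=\sum a_{ir}y^is^r$ and let $\mu=\max\{i\gamma+r:a_{ir}\ne0\}$. Then

$$\lim_{s\to+\infty}s^{-\mu}\bar f(s^\gamma w,s)=g(w)=\sum_{i\gamma+r=\mu}a_{ir}w^i.$$

This polynomial is nonzero, non-negative and convex, and it vanishes at $c\ne0$. Hence $g(0)>0$ and $g'(0)\ne0$. So $\mu$ and $\mu-\gamma$ are both integers, which is impossible. This proves the claim.

Since $\bar G(y(s),s)=0$, boundedness forces $c_2=0$ in (3.13). For $y>\sup|y(s)|$, the sign property of $G$ gives $G_0(y)+sG_1(y)\ge0$ for all but finitely many real $s$. Hence $G_1\equiv0$ and $\bar G=G_0$.

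Finally, by (3.12), along a subsequence the sets $y_j([-1,1])$ all contain $[0,1]$ or all contain $[-1,0]$. Passing to the limit, $G_0$ vanishes on that interval. This contradicts $\bar G\ne0$. ∎

## 4. Hölder continuity of the optimal value

We return to the model. For a model of type $(\nu,d)$, the restricted Lagrangian of [11] is

$$L(x,u;\theta)=f^0(x,\theta)+\sum_{i=2}^mu_if^i(x,\theta).$$

Fix an optimal solution $\tilde x$ at $\theta^*$ and write $F^=(\theta^*)=\tilde x+E$, where $E$ is a subspace.

4.1 THEOREM. *Let the convex model $(P,\theta)$ be of type $(\nu,d)$ at $\theta^*$, and let $\alpha=\alpha(\nu,d)$ be given by (1.1).*

(i) *For $\theta$ near $\theta^*$ and $y\in E$, the set $F^=(\theta)$ meets $\tilde x+y+E^\perp$ in exactly one point $\Phi(y,\theta)$. The map $\Phi(\cdot,\theta)$ is affine, and its coefficients are Hölder near $\theta^*$ with exponent $\alpha$.*

(ii) *The optimal value $\tilde f$ is Hölder near $\theta^*$ with exponent $\alpha$.*

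PROOF. (i) Choose $\hat y\in E$ such that $f^2,\dots,f^m$ are negative at $(\tilde x+\hat y,\theta^*)$. Near this point, $F(\theta^*)$ contains $\dim E+1$ affinely independent points. By stability, $F(\theta)$ contains points close to them. So the affine set $F^=(\theta)$ projects orthogonally onto all of $\tilde x+E$.

For fixed $y$, the function $(z,\theta)\mapsto f^1(\tilde x+y+z,\theta)$, $z\in E^\perp$, therefore satisfies the hypotheses of Theorem 3.3. If $\nu=1$, it also satisfies those of Theorem 3.4. Uniqueness of the zero for $y=0$ shows that the projection is one-to-one on $F^=(\theta)$. Its inverse is affine. Apply the Hölder estimates to $y=0$ and to the vectors of a basis of $E$.

(ii) Put $g^i(y,\theta)=f^i(\Phi(y,\theta),\theta)$. Then $\tilde f(\theta)$ is the optimal value of the convex program of minimising $g^0$ subject to $g^2,\dots,g^m\le0$. For $\theta$ near $\theta^*$, the point $\hat y$ is a Slater point, with a uniform margin.

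Choose $c>g^0(\hat y,\theta^*)$ and let $\psi=\max\{g^0-c,g^2,\dots,g^m\}$. Since the objective is realistic, the set where $\psi(\cdot,\theta^*)\le0$ is bounded. So $\psi(\cdot,\theta^*)$ is negative at $\hat y$ and positive on a large sphere about $\hat y$. Both properties persist near $\theta^*$. By convexity, optimal solutions $y(\theta)$ exist and remain in a fixed ball.

Slater's condition gives multipliers $u(\theta)\ge0$ with

$$\tilde f(\theta)\le L(\Phi(y,\theta),u(\theta);\theta)\quad\text{for every }y\in E.\tag{4.1}$$

Taking $y=\hat y$ shows that they are uniformly bounded. Taking $y=y(\theta')$ and using (i), we obtain

$$\tilde f(\theta)\le L(\Phi(y(\theta'),\theta'),u(\theta);\theta')+C|\theta-\theta'|^\alpha\le\tilde f(\theta')+C|\theta-\theta'|^\alpha.$$

Now interchange $\theta$ and $\theta'$. ∎

REMARK. The theorem also covers a larger constant set $\mathscr P^=(\theta)$, provided that its members are non-negative polynomials of degree at most $d$ in $x$. One replaces them by their sum.

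## 5. Necessary conditions on an arbitrary region of stability

Suppose now that $\alpha(\nu,d)=1$. This means that $d=4$, or that $\nu=1$ and $d\le8$. The function $\Phi(0,\theta)$ is then Lipschitz and semialgebraic. By (C), the velocity

$$v(l)=\lim_{t\downarrow0}\,[\Phi(0,\theta^*+tl)-\tilde x]/t$$

exists for every $l$. It is determined by $f^1$, $\tilde x$, $\theta^*$ and $l$.

Let $U(\theta^*)$ be the set of saddle-point multipliers, that is, of those $u\ge0$ for which $L(x,u;\theta^*)\ge\tilde f(\theta^*)$ on $F^=(\theta^*)$. For a region $S$, let $B'(\theta^*)$ be the set of limit points of $(\theta-\theta^*)/|\theta-\theta^*|$ as $\theta\to\theta^*$ in $S\setminus\{\theta^*\}$.

5.1 THEOREM. *Let the convex model $(P,\theta)$ be of type $(\nu,d)$ at $\theta^*$, with $\alpha(\nu,d)=1$. Suppose that $\theta^*$ is a locally optimal input with respect to an arbitrary region of stability $S$. Then for every $l\in B'(\theta^*)$ there is a $u\in U(\theta^*)$ such that*

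$$\nabla_\theta L(\tilde x,u;\theta^*)\cdot l+\nabla_xL(\tilde x,u;\theta^*)\cdot v(l)\ge0.\tag{5.1}$$

PROOF. Let $\theta^j\to\theta^*$ in $S$, with limiting direction $l$. We may assume that the bounded multipliers $u^j=u(\theta^j)$ converge to some $u$. Passing to the limit in (4.1) gives $u\in U(\theta^*)$. For large $j$,

$$L(\Phi(0,\theta^j),u^j;\theta^j)\ge\tilde f(\theta^j)\ge\tilde f(\theta^*)\ge L(\tilde x,u^j;\theta^*).$$

The Lipschitz property gives $[\Phi(0,\theta^j)-\tilde x]/|\theta^j-\theta^*|\to v(l)$. Divide the difference of the two outer terms by $|\theta^j-\theta^*|$ and let $j\to\infty$. ∎

On $S_2(\theta^*)$ we have $\Phi(0,\theta)=\tilde x$, so $v(l)=0$ for its limiting directions. If the multiplier is unique, (5.1) then reduces to the conclusion of [11, Theorem 5.2].

## 6. Examples

We now show that Theorems 4.1 and 5.1 are sharp. In the first four examples $\theta=(\sigma,t)$, $I=R^2$ and $\theta^*=0$.

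6.1 EXAMPLE. *The exponent $2/(d-2)$ is best possible for every $\nu\ge2$.* For $x\in R^2$, minimise $f^0=x_2$ subject to the single constraint

$$f^1=|x|^d+\tfrac d2t^2(|x|^2+\sigma^2)-d\sigma\big[(\sigma^{2\kappa}-t^2)x_1+2\sigma^\kappa tx_2\big]+(d-1)\sigma^d\le0.$$

Every term is convex in $x$. With $z=x_1+ix_2$ and $w=\sigma^\kappa+it$, expansion gives

$$f^1=\tfrac d2\,|\bar wz-\sigma w|^2+\big[\,|z|^d-\tfrac d2\sigma^{d-2}|z|^2+\kappa\sigma^d\,\big].$$

By the inequality of arithmetic and geometric means, the bracket is non-negative and vanishes exactly when $|z|=|\sigma|$. So $F(\theta)$ is the single point $z=\sigma w/\bar w$ for $\theta\ne0$, and $F(0)=\{0\}$. This point depends continuously on $\theta$, and the model is of type $(2,d)$. Its optimal value is

$$\tilde f(\sigma,t)=\frac{2\sigma^{\kappa+1}t}{\sigma^{2\kappa}+t^2},\qquad\tilde f(0)=0.$$

For $d=6$ this is, up to a factor, the textbook function that is Gâteaux but not Fréchet differentiable. Since

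$$\tilde f(\sigma,0)=0,\qquad\tilde f(\sigma,\sigma^\kappa)=\sigma,$$

no exponent greater than $1/\kappa$ is valid near the origin. For $\nu>2$, add $x_3^2+\dots+x_\nu^2$ to $f^1$.

6.2 EXAMPLE. *The exponent for $\nu=1$ is best possible.* For $d=4$, take $f^0=x$ and $f^1=(x-\sigma)^2$. For $d\ge6$, put $k=\lfloor(d-2)/4\rfloor$, $D=2k+1$ and $q=\sigma^{2k}+t^2$. For $x\in R$, minimise $f^0=x$ subject to

$$f^1=G^2\le0,\qquad G=x^D+D^2(qx-2\sigma^{k+1}t).$$

The degree in $x$ is $2D\le d$. The polynomial $G$ is strictly increasing in $x$, so it has one real root $x(\theta)$, which is continuous in $\theta$.

We check convexity. It is clear for $\theta=0$, so let $q>0$. Since $G_x\ge D^2q$ and $|G(0,\theta)|\le D^2q|\sigma|$, we have $|x(\theta)|\le|\sigma|$. The product $GG_{xx}$ can be negative only between $0$ and $x(\theta)$, and there

$$|GG_{xx}|\le D^2q|\sigma|\cdot D^2|\sigma|^{2k-1}\le D^4q^2\le G_x^2.$$

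Thus $f^1_{xx}=2(G_x^2+GG_{xx})\ge0$, and the model is of type $(1,d)$. Finally,

$$\tilde f(\sigma,0)=0,\qquad\tilde f(\sigma,\sigma^k)=c\sigma,$$

where $c\in(0,1)$ solves $c^D+2D^2(c-1)=0$. So no exponent greater than $1/k$ is valid.

6.3 EXAMPLE. *If $\alpha(\nu,d)<1$, no choice of $v(l)$, independent of the region and the objective, makes Theorem 5.1 true.* Take the constraint of Example 6.1 or 6.2, and denote the linear objective used there by $\ell(x)$. Put $r=1/\alpha(\nu,d)\ge2$. The arcs

$$S'=\{(\sigma,0):\sigma\ge0\},\qquad S''=\{(\sigma,\sigma^r):\sigma\ge0\}$$

are path-connected regions of stability with the same limiting direction $l=(1,0)$. At the feasible point, $\ell$ equals $0$ on $S'$ and $c\sigma$ on $S''$, for a constant $c>0$.

The origin is therefore the unique optimal input on $S'$ for the objective $c\sigma/3-\ell(x)$. It is also the unique optimal input on $S''$ for the objective $\ell(x)-2c\sigma/3$. Here $L=f^0$, so (5.1) would require both

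$$\ell(v(l))\le c/3\qquad\text{and}\qquad\ell(v(l))\ge2c/3.$$

This is impossible.

The last two examples concern the assumptions.

6.4 EXAMPLE. *With two constraints in $\mathscr P^=$, no positive exponent depends only on the dimension and the degree in $x$.* Let $N$ be a positive integer, $z=x_1+ix_2$ and $w=\sigma^N+it$. Minimise $x_2$ subject to

$$f^1=|z|^2-\sigma^4\le0,\qquad f^2=\sigma^2|w|^2-\operatorname{Re}(z\bar w^2)\le0.$$

The first constraint is quadratic in $x$ and the second is affine. The only feasible point is $z=\sigma^2w/\bar w$ for $\theta\ne0$, and $z=0$ for $\theta=0$. The model is stable, and $\mathscr P^=(\theta)=\{1,2\}$ everywhere, so MICQ2 holds. But $\tilde f(\sigma,0)=0$ and $\tilde f(\sigma,\sigma^N)=\sigma^2$. The exponent is at most $2/N$.

6.5 EXAMPLE. *MICQ2 and convexity are both needed.* Let $x,\theta\in R$, $\theta^*=0$ and $f^0=-x$.

With the convex constraint $x^d-\theta x\le0$, the whole line is a region of stability. It is the region $V_1(\theta^*)$ of [11], on which an input constraint qualification of the unmodified kind holds automatically. However, MICQ2 fails, and $\tilde f(\theta)=-\theta^{1/(d-1)}$ for $\theta\ge0$.

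With the quasiconvex constraint $(x^3-\theta)^2\le0$, every other requirement for type $(1,6)$ is met, but $\tilde f(\theta)=-\theta^{1/3}$. The exponent is Glaeser's $2/d$, whereas a convex constraint of this type gives a Lipschitz optimal value.
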